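# ON THE DISTRIBUTION OF FIXED POINTS IN RANDOM HIGHER-ORDER NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed points of symmetric threshold networks with Gaussian interactions of degree $d$ are studied. The expected number of fixed points of given attraction depth is known to undergo a phase transition. Here the limit law of the number itself is determined, for every $d\ge2$ and every depth. Below the critical depth a central limit theorem is proved, with explicit scale and variance. At depth zero the relative fluctuations are found to be of a smaller order, which depends on the parity of $d$. The deepest fixed points are shown to form a Poisson process in a window of width $1/n$, so that the greatest depth obeys a Gumbel law. Above the critical depth the probability that a fixed point exists is obtained to within a factor $1+o(1)$.

## 1 INTRODUCTION

We take up two questions about networks of $n$ threshold elements with random interactions of degree $d$. The first is how many fixed points of given depth a single network has. Baldi and Venkatesh [3, Theorem 4] showed that the *expected* number is exponentially large below a critical depth, tends to a constant at that depth, and tends to zero above it. An expectation may be carried by rare networks, however. We show that for every $d\ge2$ and every subcritical depth the actual number is asymptotic to its mean, and we find the limit law of the error.

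The second question is how deep the deepest well is. We show that it lies within order $1/n$ of the critical depth and determine its law on that scale. The constant found by Baldi and Venkatesh at the transition turns out, up to a sign symmetry, to be the parameter of a Poisson distribution. Both answers rest on showing that deep fixed points are nearly orthogonal, and that nearly orthogonal states are nearly independent.

## 2 FIXED POINTS

Fix $d\ge2$ and put $p=d+1$. Attach an independent $\mathcal N(0,1)$ weight $w_I$ to each $p$-subset $I$ of $\{1,\dots,n\}$. For a state $\mathbf u\in\{-1,1\}^n$ write $u_I=\prod_{i\in I}u_i$. Element $i$ is updated to the sign of $\sum_{I\ni i}w_Iu_{I\setminus\{i\}}$, so its normalised stability is

$$X_i(\mathbf u)=\frac1{\sigma_n}\sum_{I\ni i}w_Iu_I,\qquad \sigma_n^2=\binom{n-1}{d}.$$

**Definition 1** The *depth* of $\mathbf u$ is $\beta(\mathbf u)=\min_iX_i(\mathbf u)$. The state is *$\beta$-strongly stable* if $\beta(\mathbf u)\ge\beta$. We write $Z_n(\beta)$ for the number of such states, and $F_n(\beta)=\mathbb EZ_n(\beta)$.

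Thus $Z_n(0)$ counts all fixed points. In spin glass language, $Z_n(\beta)$ counts the gapped local optima of the pure Ising $p$-spin model.

Let $\phi,\Phi$ be the standard normal density and distribution function, and let $\Lambda=\phi/\Phi$. Set

$$\Sigma(\beta)=\log2+\max_t\Big\{\log\Phi(t)-\frac{(t+\beta)^2}{2d}\Big\}.\tag{1}$$

Denote the unique maximiser by $s$, and put $\lambda=\Lambda(s)$ and $\omega=-\Lambda'(s)=\lambda(\lambda+s)$. Then $\beta=d\lambda-s$ and $\Sigma'(\beta)=-\lambda<0$. Since $\Sigma(0)>0$ and $\Sigma(\infty)=-\infty$, there is a unique zero $\beta_d^*>0$. With its constants made explicit, Theorem 4 of [3] takes the following form.

**Proposition 1** Uniformly for bounded $\beta\ge0$,

$$F_n(\beta)\sim k_d(\beta)e^{n\Sigma(\beta)},\qquad k_d(\beta)=\frac{e^{d\omega/2}}{\sqrt{1+d\omega}}.$$

Expected counts for higher orders also appear in [2,9,13]. McKenna and Wu [11] recently computed their exponential rate for mixed models with external fields, and pointed out that this gives only the non-existence side of the transition. For $d=1$ the existence side was treated by Minzer, Sah and Sawhney [12] with binary weights, and by Dandi, Gamarnik and Zdeborová [7] with general weights and $o(n)$ exceptional sites. Both papers locate the greatest depth to within $o(1)$, using numerically verified second moment bounds.

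### 2.1 SUBCRITICAL DEPTHS

**Theorem 1** Let $d\ge2$ and $0\le\beta<\beta_d^*$. Then

$$n^{k(d-1)/4}\Big(\frac{Z_n(\beta)}{F_n(\beta)}-1\Big)\longrightarrow\mathcal N(0,V)$$

in distribution, and the variance of the left side tends to $V$. Here $k$ and $V>0$ are as follows.

1. If $\beta>0$, then $k=2$ and $V=\frac12\,p!\,\lambda^2\beta^2$.
2. If $\beta=0$ and $d$ is odd, then $k=3$ and $V=\frac1{24}\big(p\cdot p!\,\lambda^2/(p/2)!\big)^3$.
3. If $\beta=0$ and $d$ is even, then $k=4$ and, summing over non-negative integers,
$$V=\frac{(p!\,\lambda^2)^4}{24}\sum_{a_1+a_2+a_3=p}\Big(\frac{p^2-a_1^2-a_2^2-a_3^2}{a_1!\,a_2!\,a_3!}\Big)^2.$$

In particular the formula of Proposition 1, prefactor included, holds in probability for the count itself. The proof uses an expansion in even hypergraphs, an idea which goes back to [1]. The same three scales occur for the high temperature $p$-spin partition function [4,5].

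### 2.2 CRITICAL AND SUPERCRITICAL DEPTHS

When $d$ is odd, $\mathbf u$ and $-\mathbf u$ have the same depth. We then let $\iota=2$ and $\Omega=\{\mathbf u:u_1=1\}$. When $d$ is even, let $\iota=1$ and $\Omega=\{-1,1\}^n$. Write $\lambda^*$ for the value of $\lambda$ at $\beta_d^*$, and set

$$\mu(x)=\iota^{-1}k_d(\beta_d^*)\,e^{-\lambda^*x}.$$

**Theorem 2** Let $d\ge2$. The points $n(\beta(\mathbf u)-\beta_d^*)$, $\mathbf u\in\Omega$, converge in distribution on every half-line $[x,\infty)$ to the Poisson process of intensity $\lambda^*\mu(y)\,dy$. In particular, $Z_n(\beta_d^*+x/n)/\iota$ is asymptotically Poisson with mean $\mu(x)$, and

$$\mathbb P\Big\{\max_{\mathbf u}\beta(\mathbf u)<\beta_d^*+\frac xn\Big\}\longrightarrow e^{-\mu(x)}.$$

**Theorem 3** Let $d\ge2$ and $\beta>\beta_d^*$. Then $\mathbb P\{Z_n(\beta)>0\}\sim\iota^{-1}k_d(\beta)e^{n\Sigma(\beta)}$.

Subag and Zeitouni [17] proved a Poisson law for the extreme energies of the spherical model. We borrow their idea of combining two moments with a small perturbation of the weights.

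All three theorems concern fixed degree and Gaussian weights. The linear case $d=1$ is not covered, because the error in Proposition 2 below is then not small.

## 3 CORRELATIONS

We use the following classical facts.

- The Gaussian measure of a translate of a convex set is log-concave in the translation [15].
- A Gaussian vector with identity covariance, conditioned on a convex set, has covariance at most the identity [6].
- The function $\Lambda$ is decreasing and convex [16].

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms.

### 3.1 SINGLE STATES

*Proof of Proposition 1.* The vector $X(\mathbf u)$ has covariance $\Gamma=(1-\gamma)\mathrm{Id}+\gamma\mathbf 1\mathbf 1^T$, where $\gamma=d/(n-1)$. Represent it as $X_i=\sqrt{1-\gamma}\,g_i+\sqrt\gamma\,g_0$ with independent standard normals, and put $T=(\sqrt\gamma\,g_0-\beta)/\sqrt{1-\gamma}$. Then

$$P_n(\mathbf x):=\mathbb P\{X_i+x_i\ge\beta\text{ for all }i\}=\mathbb E\prod_i\Phi\Big(T+\frac{x_i}{\sqrt{1-\gamma}}\Big).\tag{2}$$

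The density of $T$ is

$$\sqrt{\frac n{2\pi d}}\exp\Big\{-\frac{n(t+\beta)^2}{2d}+\frac{(t+\beta)^2}{2d}+\frac{t(t+\beta)}2+O\Big(\frac{1+t^2}n\Big)\Big\}.$$

At $t=s$ the two middle terms sum to $d\omega/2$, and the strictly concave function in (1) has second derivative $-\omega-1/d$. Laplace's method applied to $F_n=2^nP_n(\mathbf 0)$ gives the result. ∎

The ratios $\Phi^{(j)}/\Phi$ grow at most polynomially. Differentiating (2), the same argument gives, for every partial derivative $\partial$ of fixed order,

$$\frac{\partial P_n(\mathbf 0)}{P_n(\mathbf 0)}=\partial\prod_i\frac{\Phi(s+x_i)}{\Phi(s)}\bigg|_{\mathbf x=\mathbf 0}+o(1).\tag{3}$$

**Lemma 1** Let $Y$ be a standard Gaussian vector conditioned on a convex set of probability $P>0$. Put $m=\mathbb EY$ and $\xi=Y-m$. For all vectors $h$ and all matrices $B$ with $\|B\|\le1/2$,

$$|m|^2\le2\log(1/P),\qquad \mathbb Ee^{h\cdot\xi}\le e^{|h|^2/2},\qquad \mathbb Ee^{|B\xi|^2}\le e^{2\|B\|_2^2}.$$

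*Proof.* The first bound follows from $e^{|m|^2}\le\mathbb Ee^{m\cdot Y}\le e^{|m|^2/2}/P$. The second holds because, by [6], the Hessian of $\log\mathbb Ee^{h\cdot\xi}$ is at most the identity. For the third, take an independent standard Gaussian vector $g$ and write

$$\mathbb Ee^{|B\xi|^2}=\mathbb Ee^{\sqrt2\,g\cdot B\xi}\le\mathbb Ee^{|B^Tg|^2}=\det(\mathrm{Id}-2BB^T)^{-1/2}\le e^{2\|B\|_2^2}.\qquad∎$$

### 3.2 SMALL OVERLAPS

For states $\mathbf u,\mathbf v$ let $\tau_i=u_iv_i$. Their *overlap* is $q=n^{-1}\sum_i\tau_i$, and we put $\delta=|q|+n^{-1/2}$. The cross-covariance $K=K(\mathbf u,\mathbf v)$ has entries

$$K_{ij}=\mathbb EX_i(\mathbf u)X_j(\mathbf v)=\sigma_n^{-2}\sum_{I\ni i,j}\tau_I.$$

The average $e_j$ of $\tau_I$ over all $j$-sets satisfies $nq\,e_j=(n-j)e_{j+1}+je_{j-1}$. By induction, $e_j=q^j+O(1/n)$ and $e_j=O(\delta^j)$. Both estimates survive the deletion of one or two sites. The first gives

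$$K_{ii}=\tau_iq^d+O(n^{-1}),\qquad K_{ij}=\frac dn\tau_i\tau_jq^{d-1}+O(n^{-2})\quad(i\ne j).\tag{4}$$

The second gives $K_{ii}=O(\delta^d)$ and $K_{ij}=O(\delta^{d-1}/n)$ for $i\neq j$. Also $(K\mathbf 1)_i=pK_{ii}$ and $\mathbf 1^TK\mathbf 1=pn\,e_p$. As $n\delta^2\ge1$, we obtain

$$\|K\|=O(\delta^{d-1}),\qquad \|K\|_2^2+|K\mathbf 1|^2=O(n\delta^{2d}),\qquad \mathbf 1^TK\mathbf 1=O(n\delta^{d+1}).\tag{5}$$

Now fix $k$, take states $\mathbf u^1,\dots,\mathbf u^k$ and bounded depths $\beta_1,\dots,\beta_k\ge0$, and let $\delta$ be the largest of the pairwise values. Give each state its own copy of the weights, any two copies having correlation $z\in[0,1]$. Let $\mathcal R(z)$ be the probability that every $\mathbf u^j$ is $\beta_j$-strongly stable in its copy, divided by the product of the $k$ separate probabilities. Thus $\mathcal R(0)=1$, and $\mathcal R(1)$ refers to a single network.

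**Proposition 2** There are constants $c,C>0$, independent of the states and of large $n$, with the following property. On $[0,1]\cap[0,c\delta^{1-d})$ the function $\mathcal R$ agrees with a power series $\sum_jr_jz^j$ which converges for complex $|z|<c\delta^{1-d}$. Moreover,

$$\Big|\sum_jr_jz^j\Big|\le\exp(C|z|n\delta^{d+1}),\qquad |r_j|\le(Cn\delta^{d+1})^j.$$

*Proof.* The vectors $\Gamma^{-1/2}X(\mathbf u^j)$ have joint covariance $\mathrm{Id}+zH$. The diagonal blocks of $H$ vanish, and the others are $H_{jl}=\Gamma^{-1/2}K(\mathbf u^j,\mathbf u^l)\Gamma^{-1/2}$. These blocks obey (5), since $\Gamma^{-1}$ is bounded and $\Gamma\mathbf 1=p\mathbf 1$.

Let $Y=m+\xi$ be a standard Gaussian vector in $\mathbb R^{kn}$ conditioned on the product of the $k$ convex stability regions. Its blocks are independent. By symmetry, Proposition 1 and Lemma 1, each block of $m$ is a bounded multiple of $\mathbf 1$. When $z\|H\|<1$, comparison of densities gives

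$$\mathcal R(z)=\det(\mathrm{Id}+zH)^{-1/2}\,\mathbb E\exp\Big\{\tfrac12Y^TzH(\mathrm{Id}+zH)^{-1}Y\Big\}.$$

Consider the right side for complex $z$ with $|z|\|H\|\le1/2$. Since $H$ has trace zero, the determinant factor has modulus at most $\exp(|z|^2\|H\|_2^2)$. The real part of the exponent is at most $\frac12(\operatorname{Re}z)Y^THY+|z|^2|HY|^2$, and hence at most

$$\tfrac12|z||m^THm|+2|z|^2|Hm|^2+(\operatorname{Re}z)\Big(Hm\cdot\xi+\sum_{j<l}\xi_j^TH_{jl}\xi_l\Big)+2|z|^2|H\xi|^2.$$

Separate the boundedly many random terms by Hölder's inequality and apply Lemma 1. For a bilinear term, first integrate over $\xi_j$ by the second bound of the lemma, and then use the third. The norm condition of the lemma holds if $|z|\delta^{d-1}<c$ with $c$ small. By (5), the resulting bound is

$$\exp O\big(|z|n\delta^{d+1}+|z|^2n\delta^{2d}\big)=\exp O\big(|z|n\delta^{d+1}\big).$$

The same estimates dominate the integrand on closed subdiscs, so the expression is analytic. Cauchy's inequality on the circle of radius $c/(2n\delta^{d+1})$ bounds $r_j$, after enlarging $C$. ∎

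Call states *nearly orthogonal* if all their pairwise overlaps satisfy $|q|\le n^{-2/5}$. Since $d\ge2$, Proposition 2 shows that

$$\mathcal R(1)=1+O(n^{-1/5})\quad\text{for nearly orthogonal states.}\tag{6}$$

### 3.3 LARGE OVERLAPS

Let $\Phi_r(t)$ be the probability that two standard normals of correlation $r$ are both at most $t$. Put

$$L_r=\log\Phi_r,\qquad \psi_r(\ell)=\sup_t\{L_r(t)-2\ell t\}.$$

The function $L_r$ is concave. Since $L_r\le\log\Phi$, the maximiser stays locally bounded, so $\psi$ is continuous on $|r|<1$, $\ell>0$.

For an overlap $q$ write $a=(1+q)/2$, $b=(1-q)/2$ and $\rho=q^d$. For $\ell_\pm>0$ put $\bar\ell=a\ell_++b\ell_-$ and $\tilde\ell=a\ell_+-b\ell_-$. Define

$$G(q,\beta)=\inf_{\ell_\pm>0}\Big\{d\bar\ell^{\,2}+dq^{d-1}\tilde\ell^{\,2}-2\beta\bar\ell+a\psi_\rho(\ell_+)+b\psi_{-\rho}(\ell_-)\Big\}.\tag{7}$$

The next proof uses log-concavity to symmetrise the two states, a device also used for pairwise interactions in [8,12].

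**Proposition 3** Suppose that $\beta_n\to\beta$ and that the overlap of $\mathbf u,\mathbf v$ tends to $q\in(-1,1)$. Then both states are $\beta_n$-strongly stable with probability at most $\exp\{nG(q,\beta)+o(n)\}$.

*Proof.* Split the sites into two blocks according to the sign of $\tau_i$. The pairs $(X_i(\mathbf u),X_i(\mathbf v))$ are exchangeable within each block. Hence the deviations from the means in the first block, those in the second, and the vector of four block means are independent.

Consider one block, of size $N$, and let $(r,\ell)$ be $(\rho,\ell_+)$ or $(-\rho,\ell_-)$ accordingly. By (4), its deviations are distributed as $(g_i-\bar g,g_i'-\bar g')$, where the $(g_i,g_i')$ are i.i.d. centred Gaussian pairs with variances $1-\gamma$ and covariance $r+o(1)$. Log-concavity and symmetry give, uniformly in $t,t'$,

$$\log\mathbb P\{g_1\ge-t,\ g_1'\ge-t'\}\le\psi_r(\ell)+\ell(t+t')+o(1).$$

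Let $\pi(x,x')$ be the probability that $g_i-\bar g\ge-x$ and $g_i'-\bar g'\ge-x'$ for all $i$. As deviations and means are independent,

$$\pi(x,x')\,\mathbb P\{\bar g\ge y,\ \bar g'\ge y\}\le\mathbb P\{g_1\ge y-x,\ g_1'\ge y-x'\}^N.$$

The second factor on the left is at least $\exp\{-Ny^2/(1+r)-o(N)\}$, by integrating the density near $(y,y)$. Choosing $y=(1+r)\ell$, we obtain, uniformly in $x,x'$,

$$N^{-1}\log\pi(x,x')\le\psi_r(\ell)-(1+r)\ell^2+\ell(x+x')+o(1).$$

Apply this in both blocks, with $x,x'$ equal to the block means minus $\beta_n$, and integrate over the means. Write $\ell_i=\ell_\pm$ according to the block of $i$. By (4),

$$\frac1n\log\mathbb Ee^{\sum_i\ell_i(X_i(\mathbf u)+X_i(\mathbf v))}\longrightarrow a(1+\rho)\ell_+^2+b(1-\rho)\ell_-^2+d\bar\ell^{\,2}+dq^{d-1}\tilde\ell^{\,2}.$$

The first two terms cancel against those in the bounds for $\pi$, and the expression in (7) remains. ∎

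### 3.4 THE ENTROPY INEQUALITY

There are at most $4^ne^{-nJ(q)}$ ordered pairs of overlap $q$, where

$$J(q)=\log2+a\log a+b\log b=\sup_t\{tq-\log\cosh t\}\ge q^2/2.$$

Put $Q=1-\Phi(s)$, $R_1=d\lambda^2/2$, $R_2=-\log\Phi(s)$ and $R=R_1+R_2=\log2-\Sigma$. Let $D=G+2R$. By Proposition 3, the expected number of stable pairs of overlap $q$ has exponential rate at most $2\Sigma+D-J$. The next proposition is the central estimate.

**Proposition 4** For all $d\ge2$, $\beta\ge0$ and $0<|q|<1$,

$$2\Sigma+D-J<\max(2\Sigma,\Sigma).$$

Define $\Delta_r(\ell)=\psi_r(\ell)+2s\ell+2R_2$. Using $\beta=d\lambda-s$, we may rewrite (7) as

$$D=\inf_{\ell_\pm>0}\Big\{d(\bar\ell-\lambda)^2+dq^{d-1}\tilde\ell^{\,2}+a\Delta_\rho(\ell_+)+b\Delta_{-\rho}(\ell_-)\Big\}.\tag{8}$$

We shall need Plackett's formula [14] and the density of the larger of two normals:

$$\Phi_{\sin\theta}(t)=\Phi(t)^2+\frac1{2\pi}\int_0^\theta e^{-t^2/(1+\sin x)}dx,\qquad \Phi_r'(t)=2\phi(t)\,\Phi\Big(t\sqrt{\tfrac{1-r}{1+r}}\Big).\tag{9}$$

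In particular $\psi_r$ and $\Delta_r$ increase with $r$.

**Lemma 2** Suppose $\Sigma\ge0$. Then $Q<1/3$ and $\lambda^2<0.3$. For $0\le\rho<1$ and $\eta=\frac2\pi\arcsin\rho$,

$$\Delta_\rho\big((1-\zeta/2)\lambda\big)\le-\log(1-\zeta Q)\le\zeta R_2\qquad\text{if }\ \frac{3\eta}{2+\eta}\le\zeta\le1,\tag{10}$$

$$\Delta_{-\rho}\big((1+\zeta)\lambda\big)\le0.56\,\zeta^2\qquad\text{if }\ \zeta\ge0.\tag{11}$$

*Proof.* At $s_0=\Phi^{-1}(2/3)\approx0.4307$ we have $\Lambda(s_0)\approx0.5454$. If $s\le s_0$, then $R>0.297+\log(3/2)>\log2$, contrary to hypothesis. So $s>s_0$, which gives $Q<1/3$, $\lambda^2<0.3$ and $\lambda/(\lambda+s)<0.56$.

The quantity $\eta/(\eta+(1-\eta)\Phi(s))$ is at most $3\eta/(2+\eta)$ and increases to 1 as $\rho\uparrow1$. To prove (10) we may therefore increase $\rho$, allowing $\rho=1$, until this quantity equals $\zeta$. By (9), $\Phi_{\sin\theta}(t)$ is convex in $\theta\in[0,\pi/2]$. Consequently

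$$L_\rho(t)\le M(t):=\log\Phi(t)+\log\big(\eta+(1-\eta)\Phi(t)\big).$$

Equality holds at $t=0$, so the derivatives agree there. Also $M$ is concave on $[0,\infty)$, because $\Phi$ is. Hence the function equal to $L_\rho$ on $t\le0$ and to $M$ on $t\ge0$ is a concave majorant of $L_\rho$. At $s$ it has value $2\log\Phi(s)-\log(1-\zeta Q)$ and slope $(2-\zeta)\lambda$. Its tangent at $s$ gives the first inequality of (10). The second follows from convexity in $\zeta$.

For (11), use

$$\Delta_{-\rho}\big((1+\zeta)\lambda\big)\le\Delta_0\big((1+\zeta)\lambda\big)=2\sup_x\{\log\Phi(s-x)-\log\Phi(s)+(1+\zeta)\lambda x\}.$$

The expression in braces is non-positive for $x\le0$. For $x\ge0$ it is at most $\zeta\lambda x-\omega x^2/2$, by convexity of $\Lambda$. This gives the bound $\zeta^2\lambda^2/\omega=\zeta^2\lambda/(\lambda+s)$. ∎

*Proof of Proposition 4 when $\Sigma\ge0$.* We must show that $D<J$. For odd $d$ both sides are even in $q$, so we may always assume $\rho>0$. Note that $\eta\le\rho\le q^2$.

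Take $a\ell_+=\lambda(a-x)$ and $b\ell_-=\lambda(b+y)$ in (8). If $y\ge0$ and $\zeta=2x/a$ lies in the range of (10), then

$$D\le2R_1\big[(x-y)^2+q^{d-1}(q-x-y)^2\big]-a\log\Big(1-\frac{2xQ}a\Big)+0.56\,\frac{y^2}b.\tag{12}$$

The logarithmic term, with its sign, is at most $2xR_2$.

*Case 1: $q<0$ and $d$ is even.* Take $y=0$ and $\zeta=\min(1,3q^2/2)$. Then $x\le\min(1/4,3q^2/8)$. As $q^{d-1}<0$,

$$D\le2R_1x^2+2R_2x\le\tfrac38q^2\big(\tfrac12\log2+2\log\tfrac32\big)<q^2/2.$$

*Case 2: $0<q\le1/2$.* Take $y=0$ and $x=3q^2/8$, so that $q^2\le\zeta\le1/4$. This is allowed because $\eta\le2\rho/3$ when $\rho\le1/2$. We have $2R_1q^{d-1}\le0.3\,dq^{d-1}\le0.6q$ and $R_1\le\log2-Q$. Also $q(1-3q/8)^2$ increases on this range, and $-\log(1-\zeta Q)\le\frac{12}{11}\zeta Q$. Therefore

$$\frac D{q^2}\le\frac9{128}(\log2-Q)+0.3\Big(\frac{13}{16}\Big)^2+\frac9{11}Q<0.497.$$

*Case 3: $q\ge0.9$ and $db\le1/6$.* Take $\zeta=q/a$ in (10), so that $a\ell_+=\lambda/2$. This is allowed because $3q^2/(2+q^2)\le2q/(1+q)\le1$.

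Put $\theta=2\sqrt{db}$ and $\ell_-=\sqrt{\pi/2}/\theta$. Taylor's and Bernoulli's inequalities give $\cos\theta\le(1-db)^2\le(1-2b)^d=\rho$. By (9), $L_{-\cos\theta}$ has value $\log(\theta/2\pi)$ and slope $2\ell_-$ at zero. Hence $\psi_{-\rho}(\ell_-)\le\log(\sqrt{db}/\pi)$. Bounding $q^{d-1}$ by 1 in (8) gives

$$D\le R+2d(b\ell_-)^2-2\beta b\ell_-+b\log(\sqrt{db}/\pi).$$

Now $b\ell_-=\sqrt{\pi b/(8d)}$, $J\ge\log2-b\log(e/b)$, and $e^{1+\pi/4}/\pi<1.9$. With $\hat\beta=\beta/\sqrt d$ it follows that

$$D-J\le b\log\frac{1.9\sqrt{db}}b-\Sigma-\hat\beta\sqrt{\pi b/2}.\tag{13}$$

Let $\beta_0=0.45$ if $d=2$, and $\beta_0=0.5$ if $d\ge3$. Since $\log(2\Phi(0.3\sqrt2))>0.283$ and $\log(2\Phi(0.3\sqrt3))>0.33$, the choice $t=0.3\sqrt d$ in (1) gives

$$\Sigma\ge\tfrac12(0.3+\beta_0)^2-\tfrac12(0.3+\hat\beta)^2.$$

Thus $\Sigma\ge0.3(\beta_0-\hat\beta)_+$. As $b\le1/20$, we have $\sqrt{\pi b/2}<0.3$, and so $\Sigma+\hat\beta\sqrt{\pi b/2}\ge\beta_0\sqrt{\pi b/2}$.

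The number $1.9\sqrt{db}$ is at most $A=0.61$ if $d=2$, and at most $A=0.78$ if $d\ge3$. In both cases $\sqrt b\log(A/b)$ increases on $(0,1/20]$. Its values at $1/20$ are less than $0.560$ and $0.615$ respectively, whereas $\beta_0\sqrt{\pi/2}$ exceeds $0.563$ and $0.626$. So the right side of (13) is negative.

*Case 4: the remaining overlaps.* Either $0.5\le q\le0.9$, or else $q>0.9$ and $db>1/6$. In the latter event $d>3$ and $\rho<e^{-1/3}<0.729$. Hence $q^{d-1}\le\chi(q)$, where $\chi=q$ for $d=2$ and $\chi=\min(q^2,0.729/q)$ for $d\ge3$.

Since $3\eta/(2+\eta)-\eta\le5-2\sqrt6<0.102$, the bound (12) applies whenever

$$x_0(q):=\frac a2\Big(\frac2\pi\arcsin(q\chi)+0.102\Big)\le x\le\frac a2.$$

Write $S=(x-y)^2+\chi\,(q-x-y)^2$. Then $D\le U$, where

$$U=0.56\,\frac{y^2}b+\begin{cases}0.6\,S-a\log\big(1-\frac{2x}{3a}\big),&d=2,\\[2pt] 2\log2\cdot\max(S,x),&d\ge3.\end{cases}$$

Choose $x$ and $y$ by linear interpolation in $q$ between the rows of the following table. Bound $J$ below by the line $q\log2-\log\frac54$ on $[0.5,0.7]$, and by the line $q\log3-\log\frac53$ on $[0.7,1]$. The entries for $x_0$ and $U$ are rounded up. The last column is rounded down, and shows the smaller of the two lines at $q=0.7$.

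| $d$ | $q$ | $x$ | $y$ | $x_0$ | $U$ | line |
|---|---|---|---|---|---|---|
| $2$ | 0.5 | 0.100 | 0.05 | 0.099 | 0.114 | 0.123 |
| $2$ | 0.7 | 0.190 | 0.06 | 0.182 | 0.246 | 0.258 |
| $2$ | 0.9 | 0.335 | 0.04 | 0.334 | 0.474 | 0.477 |
| $\ge3$ | 0.5 | 0.070 | 0 | 0.069 | 0.098 | 0.123 |
| $\ge3$ | 0.7 | 0.150 | 0 | 0.139 | 0.237 | 0.258 |
| $\ge3$ | 0.9 | 0.310 | 0.04 | 0.296 | 0.459 | 0.477 |
| $\ge3$ | 1 | 0.420 | 0 | 0.312 | 0.585 | 0.587 |

On the last interval $y^2/b=0.64b$, which defines its value at $q=1$.

Both $x_0$ and $U$ are convex on each interval. Indeed, for $q\le0.9$ the functions $x_0$ and $\chi\,(q-x-y)^2$ are products of non-negative, non-decreasing convex functions. For $q\ge0.9$ the first is affine, and the second is the square of an affine function divided by $q$. The functions $y^2/b$ and $-a\log(1-2x/(3a))$ are perspectives of convex functions, hence jointly convex. So the endpoint inequalities in the table give $x_0\le x\le a/2$ and $U<J$ throughout. ∎

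*Proof of Proposition 4 when $\Sigma<0$.* We must show that $G+R<J-\log2$. This has just been proved at $\beta_d^*$, so it suffices to show that $G+R$ is non-increasing in $\beta$.

Integrating the second formula in (9) gives $L_r'\ge\Lambda$. The function $L_r$ is analytic and concave, and its derivative decreases from $\infty$ to 0. Thus $\psi_r'(\ell)=-2t$, where $L_r'(t)=2\ell$. In particular $\psi_r'(0+)=-\infty$. The quadratic part of (7) is at least $d(1-|q|^{d-1})\bar\ell^{\,2}$, and $\psi_r\ge L_r(0)$. The infimum in (7) is therefore attained at an interior point, where

$$2\ell_\pm=L'_{\pm\rho}(t_\pm),\qquad t_\pm=d\bar\ell\pm dq^{d-1}\tilde\ell-\beta\le2d\bar\ell-\beta.$$

If $2\bar\ell<\lambda$, then $t_\pm<s$ and $2\ell_\pm\ge\Lambda(t_\pm)>\lambda$, a contradiction. So $2\bar\ell\ge\lambda$. Now $G$ is concave in $\beta$, with right derivative at most $-2\bar\ell\le-\lambda$, while $R'=\lambda$. ∎

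### 3.5 COUNTING PAIRS

**Proposition 5** Let $\beta_n\ge0$ converge to $\beta$, and put $F=F_n(\beta_n)$. For large $n$, the expected number of ordered pairs of distinct $\beta_n$-strongly stable states in $\Omega$ which are not nearly orthogonal is at most $(F^2+F)\exp(-n^{1/5}/5)$.

*Proof.* Fix a small $\varepsilon>0$. For $n^{-2/5}<|q|\le\varepsilon$, Proposition 2 gives $\mathcal R(1)\le e^{nq^2/4}$. Since $J\ge q^2/2$, these overlaps contribute at most $(n+1)F^2\exp(-n^{1/5}/4)$.

The range $\varepsilon\le|q|\le1-\varepsilon$ contributes an exponentially small fraction of $F^2+F$. To see this, take the overlap which contributes most, pass to any convergent subsequence, and apply Propositions 3 and 4.

For each $\mathbf u$ there are at most $2e^{nc(\varepsilon)}$ states with $|q|>1-\varepsilon$, where $c(\varepsilon)\to0$ as $\varepsilon\to0$. If $\beta=0$ this finishes the proof, because $F$ grows exponentially.

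Suppose $\beta>0$. If $d$ is odd we may replace $\mathbf v$ by $-\mathbf v$ to make $q$ positive. Let $B\ne\emptyset$ be the set of sites where $\mathbf u$ and $\mathbf v$ differ. Stability of both states implies

$$T:=\sum_{i\in B}\big(X_i(\mathbf u)+X_i(\mathbf v)\big)=\frac1{\sigma_n}\sum_I|I\cap B|(1+\tau_I)\,w_Iu_I\ge2\beta_n|B|.$$

Let $M\sigma_n^2$ be the number of non-zero terms in the last sum. If $q>1-\varepsilon$, each such $I$ contains two sites of $B$, so $M\le\binom{|B|}2\frac d{n-1}$. If $q<-1+\varepsilon$ and $d$ is even, each such $I$ meets the complement of $B$, so $M\le n-|B|$. In both cases

$$M\le d\varepsilon|B|,\qquad M\le d|B|^2/n.$$

Condition on the stability of $\mathbf u$. By symmetry the variables $w_Iu_I$ have a common conditional mean, which is $O(1/\sigma_n)$ by Lemma 1. So $T$ has conditional mean $O(M)$, which is at most $\beta_n|B|$ if $\varepsilon$ is small. By Lemma 1 again, $T$ is sub-Gaussian about its mean with variance parameter $4p^2M$. Hence $\mathbf v$ is stable with conditional probability at most $\exp\{-\beta_n^2n/(8p^2d)\}$. This rate does not depend on $\varepsilon$. For small $\varepsilon$ the last range therefore contributes an exponentially small fraction of $F$. ∎

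## 4 LIMIT LAWS

### 4.1 GAUSSIAN FLUCTUATIONS

*Proof of Theorem 1.* We use the Wiener chaos decomposition and the formulae of Mehler and Wick [10]. Let $f_{\mathbf u}$ be the indicator that $\mathbf u$ is $\beta$-strongly stable, divided by its probability. Then $W=Z_n/F_n$ is the average of the $f_{\mathbf u}$. Let $W_j$ be its projection onto the $j$-th chaos of the weights, so that $W_0=1$.

*Truncation.* By Mehler's formula, the coefficient $r_j$ of Proposition 2 for a pair $\mathbf u,\mathbf v$ is the inner product of the $j$-th projections of $f_{\mathbf u}$ and $f_{\mathbf v}$. Hence $\mathbb EW^2$ and $\mathbb EW_j^2$ are the averages of $\mathcal R(1)$ and $r_j$ over all pairs of states.

Pairs which are not nearly orthogonal contribute less than any inverse power of $n$ to these averages. For $\mathcal R(1)$ this follows from Proposition 5 and the exponential growth of $F_n$. For fixed $j$ it follows because $r_j=O(n^j)$, while such pairs form a fraction at most $2\exp(-n^{1/5}/2)$ of all pairs.

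For nearly orthogonal pairs, $|\mathcal R(1)-\sum_{j\le k}r_j|=O((n\delta^{d+1})^{k+1})$. Every moment of $\sqrt n\,\delta$ under a uniformly chosen pair is bounded. Thus, for each fixed $k$,

$$\mathbb E\Big(W-\sum_{j\le k}W_j\Big)^2=O\big(n^{-(k+1)(d-1)/2}\big).\tag{14}$$

*The coefficients.* Call $(I_1,\dots,I_k)$ *even* if every site lies in an even number of its sets. Averaging over $\mathbf u$ removes all other tuples from the chaos expansion. With colons denoting Wick products,

$$W_k=\frac{\sigma_n^{-k}}{k!}\sum_{\text{even}}\alpha(I_1,\dots,I_k)\,{:}w_{I_1}\cdots w_{I_k}{:}\,,\qquad \mathbb EW_k^2=\frac{\sigma_n^{-2k}}{k!}\sum_{\text{even}}\alpha^2.\tag{15}$$

Adding $h$ to $w_I$ adds $h/\sigma_n$ to $X_i(\mathbf 1)$ for each $i\in I$. Gaussian integration by parts therefore gives

$$\alpha(I_1,\dots,I_k)=\frac1{P_n(\mathbf 0)}\Big[\prod_{j=1}^k\Big(\sum_{i\in I_j}\partial_i\Big)P_n\Big](\mathbf 0).$$

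These coefficients are bounded, by (3).

Call an even tuple *regular* if each of its sites lies in exactly two of its sets. Regular tuples use $kp/2$ sites. There are only $O(n^{kp/2-1})$ other even tuples, and they contribute $o(n^{-k(d-1)/2})$ to the variance. For a regular tuple, (3) expresses $\alpha$, up to $o(1)$, as a sum over partial matchings of $\{1,\dots,k\}$. Each unmatched index contributes a factor $p\lambda$, and each matched pair $j,l$ contributes $-\omega|I_j\cap I_l|$.

There is no even tuple of length one, so $W_1=0$. The three cases of the theorem now arise as follows.

1. Let $\beta>0$. The even pairs are the $\binom np$ pairs $(I,I)$, and $\alpha\to p^2\lambda^2-p\omega=p\lambda\beta$.

2. Let $\beta=0$, so that $\omega=p\lambda^2$. By symmetry $W_2$ is a multiple of $|w|^2-\binom np$. But $W$ depends only on $w/|w|$, which is independent of $|w|$. So $W_2=0$ exactly. If $p$ is even, there are asymptotically $n^{3p/2}/((p/2)!)^3$ regular triples. Their pairwise intersections have size $p/2$, and
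$$\alpha\to p^3\lambda^3-\tfrac32p^2\lambda\omega=-\tfrac12p^3\lambda^3.$$

3. Let $\beta=0$ with $p$ odd. Again $W_2=0$, and $W_3=0$ because $3p$ is odd. In a regular quadruple, complementary pairs of sets have intersections of equal size. Call the three sizes $a_1,a_2,a_3$; they sum to $p$. There are asymptotically $n^{2p}/(a_1!a_2!a_3!)^2$ such quadruples, and
$$\alpha\to p^4\lambda^4-2p^3\lambda^2\omega+\omega^2\sum_ia_i^2=p^2\lambda^4\Big(\sum_ia_i^2-p^2\Big).$$

Since $\sigma_n^2\sim n^d/d!$, formula (15) gives $\mathbb EW_k^2\sim Vn^{-k(d-1)/2}$ in each case. By (14) it remains to prove that $n^{k(d-1)/4}W_k$ is asymptotically normal.

*Normality.* We may keep only regular tuples and replace $\alpha$ by its limit. Every tuple with a non-zero limit has a connected intersection graph: the disconnected quadruples have some $a_i=p$, and their limit vanishes. The normalised sum has coefficients $O(n^{-kp/4})$.

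By Wick's formula, its $r$-th moment is a sum over $r$ tuples together with a pairing of their sets, in which paired sets are equal and belong to different tuples. Every site used then occurs in at least two tuples. So at most $rkp/4$ sites are used, and only configurations with every site in exactly two tuples contribute in the limit.

In such a configuration, two intersecting sets of one tuple must be paired into the same other tuple. By connectedness, the tuples are paired off whole. Configurations in which different pairs of tuples share a site are negligible. The $r$-th moment therefore tends to $(r-1)!!\,V^{r/2}$ for even $r$, and to zero for odd $r$. ∎

### 4.2 THE DEEPEST WELLS

*Proof of Theorem 2.* Call $n(\beta(\mathbf u)-\beta_d^*)$ the *level* of $\mathbf u$. Let $N(x)$ count the states in $\Omega$ of level at least $x$, and let $\mathcal O(x)$ be the event that these states are nearly orthogonal. Propositions 1 and 5, with (6), give for each fixed $x$

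$$\mathbb EN(x)\to\mu(x),\qquad \mathbb EN(x)^2=O(1),\qquad \mathbb P(\mathcal O(x))\to1.\tag{16}$$

Let $N_k(x_1,\dots,x_k)$ count the nearly orthogonal $k$-tuples in $\Omega$ whose $j$-th member has level at least $x_j$. Write $N_k(x)$ when all $x_j=x$. All but a vanishing fraction of tuples are nearly orthogonal, so (6) gives

$$\mathbb EN_k(x_1,\dots,x_k)\to\prod_j\mu(x_j).\tag{17}$$

We must show that these expectations are not carried by the exceptional event. That is, we claim

$$\mathbb E\big[N_k(x);\mathcal O(x)^c\big]\to0.\tag{18}$$

Fix $t,\varepsilon>0$. For a nearly orthogonal tuple $\mathbf u^1,\dots,\mathbf u^k$, let $E$ be the event that its members have level at least $x-t+\varepsilon$ and that $\mathcal O(x-kt)$ holds. Define a shift of the weights by

$$h_I=\frac t{n\sigma_n}\sum_ju_I^j,\qquad\text{so that}\quad|h|^2=O(1/n).$$

The shift changes $nX_i(\mathbf v)$ by $t\sum_jK_{ii}(\mathbf v,\mathbf u^j)$. It therefore moves every level by at most $kt$, and raises the level of each $\mathbf u^j$ by $t+o(1)$. So on $E+h$ the tuple is counted by $N_k(x)$ and $\mathcal O(x)$ holds. On $E-h$ the tuple is counted by $N_k(x-2t)$.

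Since $\mathbb P(E\pm h)=e^{-|h|^2/2}\,\mathbb E[e^{\mp h\cdot w};E]$, the Cauchy–Schwarz inequality gives

$$\mathbb P(E)^2\le e^{|h|^2}\,\mathbb P(E+h)\,\mathbb P(E-h).$$

Summing square roots over tuples, and using Cauchy–Schwarz again,

$$\mathbb E\big[N_k(x-t+\varepsilon);\mathcal O(x-kt)\big]^2\le(1+o(1))\,\mathbb E\big[N_k(x);\mathcal O(x)\big]\,\mathbb EN_k(x-2t).$$

On $\mathcal O(x-kt)$ the count on the left is a falling factorial of $N(x-t+\varepsilon)$, and is at least $(N(x-t+\varepsilon)-k)_+^k$. Jensen's inequality, (16) and (17) now yield

$$\liminf_n\mathbb E\big[N_k(x);\mathcal O(x)\big]\ge\frac{(\mu(x-t+\varepsilon)-k)_+^{2k}}{\mu(x-2t)^k}.$$

As $t\to\infty$ the right side tends to $\mu(x)^ke^{-2k\lambda^*\varepsilon}$. Letting $\varepsilon\to0$ and comparing with (17) proves (18).

Finally, restrict the process of levels to $[x,\infty)$, and delete all its points if $\mathcal O(x)$ fails. This alters it with probability tending to zero. For $x_j\ge x$ we have $N_k(x_1,\dots,x_k)\le N_k(x)$. By (17), (18) and inclusion–exclusion, all joint factorial moments of the altered counts in disjoint intervals, bounded or not, converge to those of independent Poisson variables with the stated means. The theorem follows by the method of moments. ∎

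*Proof of Theorem 3.* Let $N=Z_n(\beta)/\iota$. Here $F_n(\beta)\to0$, so (6) and Proposition 5 give $\mathbb E[N(N-1)]=o(\mathbb EN)$. The result follows from Proposition 1 and

$$\mathbb EN-\tfrac12\mathbb E[N(N-1)]\le\mathbb P\{N>0\}\le\mathbb EN.\qquad∎$$

## 5 CONCLUSION

For every degree $d\ge2$, the transition which Baldi and Venkatesh found in the mean takes place in the individual network. *The number of fixed points of depth at least $\beta$ is asymptotically Gaussian about its mean below the critical depth, Poisson (up to sign symmetry) within order $1/n$ of it, and non-zero with an explicit, exponentially small probability above it.* The corresponding laws for non-Gaussian weights, and for degrees growing with $n$, are not settled by these arguments.

# References

[1] M. Aizenman, J. L. Lebowitz, and D. Ruelle, "Some rigorous results on the Sherrington–Kirkpatrick spin glass model," *Comm. Math. Phys.*, vol. 112, pp. 3–20, 1987.

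[2] P. Baldi and S. S. Venkatesh, "Number of stable points for spin glasses and neural networks of higher orders," *Phys. Rev. Lett.*, vol. 58, pp. 913–916, 1987.

[3] P. Baldi and S. S. Venkatesh, "On properties of networks of neuron-like elements," *Neural Information Processing Systems*, 1987.

[4] A. Bovier, I. Kurkova, and M. Löwe, "Fluctuations of the free energy in the REM and the $p$-spin SK models," *Ann. Probab.*, vol. 30, pp. 605–651, 2002.

[5] A. Bovier and A. Schertzer, "Fluctuations of the free energy in $p$-spin SK models on two scales," *Probab. Theory Related Fields*, 2024.

[6] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.

[7] Y. Dandi, D. Gamarnik, and L. Zdeborová, "Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality," arXiv:2305.03591, 2023.

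[8] D. Gamarnik and Q. Li, "On the max-cut of sparse random graphs," *Random Structures Algorithms*, vol. 52, pp. 219–262, 2018.

[9] D. J. Gross and M. Mézard, "The simplest spin glass," *Nucl. Phys.*, vol. B240, pp. 431–452, 1984.

[10] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[11] B. McKenna and Q. Wu, "A simple approach to the complexity of mean field Ising spin glasses," arXiv:2611.08374, 2026.

[12] D. Minzer, A. Sah, and M. Sawhney, "On perfectly friendly bisections of random graphs," arXiv:2305.03543, 2023.

[13] V. M. de Oliveira and J. F. Fontanari, "Landscape statistics of the $p$-spin Ising model," arXiv:cond-mat/9708133, 1997.

[14] R. L. Plackett, "A reduction formula for normal multivariate integrals," *Biometrika*, vol. 41, pp. 351–360, 1954.

[15] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

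[16] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, vol. 24, pp. 130–132, 1953.

[17] E. Subag and O. Zeitouni, "The extremal process of critical points of the pure $p$-spin spherical spin glass model," arXiv:1509.03098, 2015.
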